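# Exact $k$-means++ Seeding in Nearly-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-means++ algorithm is the standard way to seed a clustering, but it makes one pass over the data for every centre. Nearly-linear time variants either change its distribution or need special inputs, such as points on a line or a sparse kernel. We show that the exact distribution can be sampled in nearly-linear time, for all $k$ at once, on graphs and in every fixed dimension. Our main result is that in any $n$-point metric space, each point changes its nearest centre at most $4\ln n+5$ times in expectation, whatever the number of centres, the dimension or the aspect ratio. For the shortest-path metric of a graph with $m$ edges, this reduces the time for exact seeding from $\tilde O(mk)$ to $O(m\log n+n\log^2 n)$. We also obtain time $2^{O(\kappa)}n\log^2 n$ in doubling dimension $\kappa$, and $2^{O(p)}n\log n$ in $\mathbb R^p$. Under the Strong Exponential Time Hypothesis, no strongly subquadratic exact sampler can avoid an exponential dependence on the dimension.

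## 1 Introduction

The $k$-means++ algorithm (Arthur & Vassilvitskii, 2007) is widely used both to initialise Lloyd's method and as the first stage of coreset constructions. It needs only a distance function, so it applies to vectors, road networks and nearest neighbour graphs alike.

Given a data set $X$ of $n$ points, the algorithm picks one centre uniformly at random. It draws each later centre with probability proportional to the squared distance from the centres already picked. The first $k$ centres give an $O(\log k)$-approximation in expectation, and $O(k)$ centres give a constant factor (Aggarwal et al., 2009; Wei, 2016). These guarantees, and their recent refinements (Kaplan & Naori, 2026; Reddy, 2026), are statements about this particular distribution. The usual implementation samples it with $\Theta(nk)$ distance evaluations, or with $k$ shortest-path computations on a graph. Both are quadratic when there are many clusters.

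It is natural to ask whether the same distribution can be sampled in nearly-linear time. Charikar et al. (2023) proved that it can for points on a line. To our knowledge the question has remained open for graphs, for doubling metrics, and already for $\mathbb R^3$.

Jourdan et al. (2025) removed the dependence on $k$ for sparse kernels. They keep the sampling weights in a tree and repair only the leaves that a new centre affects. After one extra centre has been inserted, these leaves are confined to the new centre and its neighbours in the kernel matrix, so the number of non-zero entries bounds the work. In a graph metric or in Euclidean space there is no such sparsity, and one centre can affect almost every point.

In this paper, we show that the strategy of repairing only what changes succeeds nonetheless, because the randomness of $k$-means++ supplies the missing sparsity. In every metric space, each leaf is repaired $O(\log n)$ times over the entire run. We then show how to find the affected leaves efficiently on graphs and in low dimension.

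### 1.1 Our results

**Few updates in every metric space.** In Theorem 1, we prove that a point changes its nearest centre more than $j$ times with probability at most $n(3/4)^j$. The resulting bound of $4\ln n+5$ expected changes is tight up to a constant factor. The theorem also covers weighted points and other powers of the distance, including $k$-median++.

**Fast seeding on graphs.** In Theorem 2, we give an exact sampler for shortest-path metrics that runs in time $O(m\log n+n\log^2 n)$, in expectation and with high probability. This is the cost of $O(\log n)$ runs of Dijkstra's algorithm in place of $k$, and it holds for arbitrary edge lengths. One execution gives the centres, the assignment and the cost for every $k$.

**Fast seeding in low dimension.** In Theorem 3, we give an exact sampler with expected time $2^{O(\kappa)}n\log^2 n$ in doubling dimension $\kappa$, and $2^{O(p)}n\log n$ in $\mathbb R^p$. The algorithm also examines points that a new centre narrowly fails to capture. We show that the expected number of these is within a factor $2^{O(\kappa)}$ of the expected number of true updates.

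**Hardness in high dimension.** In Theorem 4, we prove that an exact sampler for $\mathbb R^p$ with expected time $2^{o(p)}n^{2-\varepsilon}$ would refute the randomised Strong Exponential Time Hypothesis (SETH).

## 2 Related work

Work on accelerating $k$-means++ divides into methods that approximate its distribution and methods that preserve it.

Among the former, Bachem et al. (2016) use a Markov chain, and Cohen-Addad et al. (2020) combine tree embeddings with rejection sampling and approximate nearest neighbour search. The second method becomes exact if its queries are answered exactly. A linear scan then costs $\Omega(k^2)$ in total. Planar data structures would give a nearly-linear bound in $\mathbb R^2$ that depends on the aspect ratio, but no comparable exact structure is known from dimension three onwards.

Among the latter, Raff (2021) prunes distance evaluations with the triangle inequality, without improving the worst case. Shah et al. (2025) give a rejection sampler whose running time contains $k^2$ times a data-dependent factor. The result closest to ours is by Charikar et al. (2023), who implement $k$-means++ on the line in expected time $O(n\log n)$ by bounding the number of updates. Theorem 1 extends that phenomenon from the line to all metric spaces, and bounds each point separately. Our algorithmic template is that of Jourdan et al. (2025), and sampling trees go back to Wong & Easton (1980).

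On graphs, Thorup (2005) gave a nearly-linear time constant-factor approximation for $k$-median. Later fast algorithms include those of Jiang et al. (2025), Dupré la Tour & Saulpic (2025) and Forster et al. (2026). These works aim at approximation guarantees rather than at the $k$-means++ distribution, and we do not improve their ratios. The pruned Dijkstra search that we use appears in Cohen (1997), where the sources arrive in uniformly random order and the number of updates follows from the classical count of records. That count does not apply to the adaptive order of $k$-means++.

For the related farthest-first traversal, Eppstein et al. (2020) give a fast approximate algorithm on graphs, and Har-Peled & Mendel (2006) give fast algorithms in doubling metrics. We use packing arguments of the same kind as the latter.

## 3 Preliminaries

Let $X$ be a set of $n\ge 2$ points with a metric $d$. Repeated points, at distance zero from each other, are allowed. Each point has a weight $w(x)\ge 1$, and $W=\sum_x w(x)$. We fix $z\ge1$, and hidden constants may depend on $z$. The case $z=2$ is $k$-means++.

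**Definition 1 ($D^z$-sampling).** Draw $c_1=x$ with probability $w(x)/W$. Given $c_1,\dots,c_t$, let
$$D_t(x)=\min_{s\le t}d(x,c_s),\qquad f_t(x)=w(x)D_t(x)^z,\qquad Z_t=\sum_{x\in X}f_t(x).$$
We call $f_t(x)$ the contribution of $x$. While $Z_t>0$, draw $c_{t+1}=x$ with probability $f_t(x)/Z_t$. The process ends with $T$ centres, where $T$ is the number of distinct locations in $X$. An *exact sampler* is an algorithm that outputs $(c_1,\dots,c_T)$ with this distribution.

The seeding for any $k\le T$ consists of the first $k$ centres. By the triangle inequality,
$$|D_t(x)-D_t(y)|\le d(x,y). \tag{1}$$

**Definition 2 (updates).** For $t\ge2$, let $S_t=\{x: d(x,c_t)<D_{t-1}(x)\}$ be the set of points *updated* at step $t$, and let $\rho_t=D_{t-1}(c_t)$. Let $U(x)=|\{t\ge2:x\in S_t\}|$. We also set $S_1=X$ and $D_0\equiv\infty$.

**Definition 3 (doubling dimension).** The space $X$ has doubling dimension at most $\kappa$ if every closed ball can be covered by $2^\kappa$ closed balls of half its radius.

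Subsets of $\mathbb R^p$ have doubling dimension $O(p)$. Suppose that the points of $P\subseteq X$ are at least $s>0$ apart and lie in a ball of radius $Rs$, where $R\ge1$. Halving the radius $\lfloor\log_2 (4R)\rfloor$ times brings it below $s/2$, and hence
$$|P|\le(4R)^\kappa. \tag{2}$$

We work on a real RAM in which arithmetic, $z$-th powers, $\lceil\log_2(\cdot)\rceil$ and uniform random numbers have unit cost.

## 4 Fast seeding on graphs

A *sampling tree* is a balanced binary tree with one leaf per point. Each leaf holds a contribution, and each internal node holds the sum of its children. To draw a point, we descend from the root and choose each child in proportion to its value. The probabilities along the path telescope to $f_t(x)/Z_t$. Drawing a point and changing a leaf both take $O(\log n)$ time.

Algorithm 1 is therefore an exact sampler for any correct implementation of Repair. Its efficiency depends on the sizes of the sets $S_t$ and on the cost of finding them.

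> **Algorithm 1** Seed$(X,w)$
>
> 1. Set $D[x]\gets\infty$ for all $x$, and draw $c$ with probability proportional to $w$.
> 2. Output $c$ as the next centre $c_t$.
> 3. Repair$(c)$: for every $x\in S_t$, set $D[x]\gets d(x,c)$ and set the leaf of $x$ to $w(x)D[x]^z$.
> 4. If the root has value zero, stop. Otherwise draw $c$ from the sampling tree and go to line 2.

### 4.1 Counting the updates

Fix a point $v$ and consider the open ball
$$B_t=\{u\in X: d(u,v)<D_t(v)\}.$$
The point $v$ is updated at step $t+1$ exactly when $c_{t+1}\in B_t$. We want a measure of this ball that shrinks by a constant factor with each update. The number of points in it need not do so, since the sampling may favour a few points near the boundary. The total contribution does shrink, but its range depends on the aspect ratio. We use a scale-free version of the contribution:
$$g_t(u)=w(u)\left(\frac{D_t(u)}{D_t(u)+d(u,v)}\right)^{z}\quad\text{for }u\in B_t,\qquad G_t=\sum_{u\in B_t}g_t(u).$$

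By (1), every $u\in B_t$ has $D_t(u)>0$ and satisfies
$$D_t(v)\le D_t(u)+d(u,v)\le D_t(v)+2d(u,v)\le 3D_t(v). \tag{3}$$
So on $B_t$, the function $g_t$ is proportional to the contribution up to a factor $3^z$.

It is also monotone in time. We have $B_{t+1}\subseteq B_t$, and $g_{t+1}\le g_t$ on $B_{t+1}$ because $s\mapsto s/(s+d(u,v))$ is non-decreasing. Finally, $g_t(u)\le w(u)$, with equality at $u=v$. Therefore
$$W\ge G_1\ge G_2\ge\cdots,\qquad\text{and}\qquad G_t\ge w(v)\ \text{ whenever } D_t(v)>0. \tag{4}$$

Let $\alpha=1/(1+3^{z/2})$, so that $\alpha=1/4$ for $k$-means++.

**Lemma 4.1.** *For every history $c_1,\dots,c_t$ with $D_t(v)>0$,*
$$\mathbb E\,[\,G_{t+1}\mid c_1,\dots,c_t,\ c_{t+1}\in B_t\,]\le(1-\alpha)G_t .$$

*Proof.* For $u\in B_t$ let $\theta(u)=\big((D_t(u)+d(u,v))/D_t(v)\big)^z$, which lies in $[1,3^z]$ by (3). Under the conditioning, the probability that $c_{t+1}=u$ is proportional to $g_t(u)\theta(u)$.

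List $B_t$ in non-increasing order of distance from $v$. In this order, give each $u$ the next subinterval of $[0,1]$, of length $g_t(u)/G_t$. We can then regard $\theta$ as a step function on $[0,1]$. Draw $Y\in[0,1]$ with density proportional to $\theta$, and let $c_{t+1}$ be the point whose interval contains $Y$. This point has the required distribution.

The point $c_{t+1}$ and all points listed before it are at distance at least $d(c_{t+1},v)=D_{t+1}(v)$ from $v$, so none of them is in $B_{t+1}$. Their intervals cover $[0,Y]$. Since $g_{t+1}\le g_t$ on $B_{t+1}$, we get $G_{t+1}\le(1-Y)G_t$. Moreover,
$$\int_0^1(y-\alpha)\,\theta(y)\,dy\ \ge\ -3^z\frac{\alpha^2}{2}+\frac{(1-\alpha)^2}{2}=0,$$
because $1-\alpha=3^{z/2}\alpha$. Hence $\mathbb E[Y]\ge\alpha$. ∎

Applying this lemma once per update gives our main result.

**Theorem 1.** *In every metric space, for every point $v$ and every integer $j\ge0$,*
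$$\Pr[U(v)>j]\le\frac{W}{w(v)}(1-\alpha)^j,\qquad\text{and}\qquad \mathbb E[U(v)]\le 1+\frac{1+\ln(W/w(v))}{\alpha}.$$
*In particular, $\mathbb E[U(v)]\le4\ln n+5$ for $k$-means++ with unit weights.*

*Proof.* Let $\Gamma_0=G_1$. For $j\ge1$, let $\Gamma_j$ be the value of $G$ just after the $j$-th update of $v$, or zero if $U(v)<j$.

Fix $j$. Let $E_t$ be the event that $v$ has had exactly $j$ updates by step $t$ and that $c_{t+1}\in B_t$. These events are disjoint, and $G_t\le\Gamma_j$ on $E_t$ by (4). Lemma 4.1 gives
$$\mathbb E[\Gamma_{j+1}]=\sum_t\mathbb E[G_{t+1}\mathbf 1_{E_t}]\le(1-\alpha)\sum_t\mathbb E[G_t\mathbf 1_{E_t}]\le(1-\alpha)\,\mathbb E[\Gamma_j].$$
Thus $\mathbb E[\Gamma_j]\le W(1-\alpha)^j$. If $U(v)>j$, then $v$ is still at positive distance from the centres after $j$ updates, so $\Gamma_j\ge w(v)$ by (4). Markov's inequality gives the tail bound.

For the expectation, sum $\Pr[U(v)>j]$ over $j\ge0$. The first $\lceil\alpha^{-1}\ln(W/w(v))\rceil$ terms are each at most one, and the remaining terms sum to at most $1/\alpha$. ∎

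**Tightness.** Take unit weights and distinct pairwise distances in $[1,1+\eta]$. As $\eta\to0$, the order of the centres tends to a uniformly random permutation. Since $U(v)+1$ is the number of record minima of the sequence $d(v,c_t)$, its mean tends to $\sum_{i\le n}1/i$. So the logarithm is necessary. Randomness matters too: farthest-first traversal of the points $(-1/2)^i$, $0\le i<n$, started at $1$, visits them in order and makes $\Theta(n^2)$ updates.

### 4.2 Our data structure

Now let $X$ be the vertex set of a connected undirected graph with $m$ edges and non-negative edge lengths, and let $d$ be the shortest-path metric. We implement Repair$(c)$ by running Dijkstra's algorithm from $c$ without resetting the labels $D[\cdot]$. A vertex enters the queue only when its label strictly decreases. The pseudocode is Algorithm 2 in Appendix B.

**Correctness.** Suppose the labels equal $D_{t-1}$ when Repair$(c_t)$ is called. Every new label is the length of a walk from $c_t$, so only vertices of $S_t$ enter the queue, and no new label is below the distance from $c_t$.

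Conversely, let $x\in S_t$, and let $y$ lie on a shortest path from $c_t$ to $x$. For $t\ge2$, inequality (1) gives
$$D_{t-1}(y)\ge D_{t-1}(x)-d(x,y)>d(c_t,x)-d(x,y)=d(c_t,y).$$
So the whole path lies in $S_t$, which is also true for $t=1$. By induction along the path, each of its vertices $y$ receives the label $d(c_t,y)$ during the call and is later extracted with that label. The labels therefore equal $D_t$ at the end of the call.

**Running time.** The extracted keys are non-decreasing, so no vertex is extracted twice in one call. With a Fibonacci heap (Fredman & Tarjan, 1987), the call takes time $O(\sum_{x\in S_t}(\deg x+\log n))$, including the changes to the sampling tree. The whole run takes time
$$O\Big(\sum_{x\in X}(U(x)+1)(\deg x+\log n)\Big).$$
The degrees in this sum are the reason we need a bound for each point separately. Theorem 1 gives $\mathbb E[U(x)]=O(\log W)$ for all $x$, and a union bound gives $\Pr[\max_xU(x)>j]\le W^2e^{-\alpha j}$. We have proved the following.

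**Theorem 2.** *On a connected undirected graph with non-negative edge lengths, Algorithm 1 with Algorithm 2 is an exact sampler. It runs in time $O((m+n\log n)\log W)$, in expectation and with probability at least $1-W^{-b}$ for any fixed $b$. For unit weights this is $O(m\log n+n\log^2n)$.*

**Vertices without data.** Some applications place data on only part of the graph and give the other vertices weight zero. Scale the lengths so that the positive distances between data points lie in $[1,\Delta]$, and repeat Section 4.1 with $g_t=f_t$. Now $\theta$ is constant, so we can take $\alpha=1/2$. Also $G_1\le W\Delta^z$, and $G_t\ge1$ whenever another update of $v$ is still to come. The same algorithm then takes expected time $O((m+n\log n)\log(2W\Delta))$.

## 5 Fast seeding in doubling metrics

In this section all weights are one, $X$ has doubling dimension at most $\kappa$, and a distance can be evaluated in constant time. There are no edges to guide the search for $S_t$, so we enumerate a slightly larger set and test each of its points. For $\lambda\ge1$ and $t\ge2$, define
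$$M_t^\lambda=\{x: D_{t-1}(x)>0\ \text{ and }\ d(x,c_t)\le\lambda D_{t-1}(x)\}.$$

**Near misses.** The proof of Theorem 1 does not apply to these sets, since a centre that narrowly misses $x$ need not shrink the ball around $x$. We instead exchange the roles of the sampled point and the examined point, and then charge each near miss to a true update. The following two lemmas are proved in Appendix A.

**Lemma 5.1.** *For every $\lambda\ge1$,*
$$\mathbb E\sum_{t=2}^T|M_t^\lambda|\ \le\ 2(\lambda+1)^z(8\lambda)^\kappa\sum_{x\in X}\mathbb E[U(x)].$$

The *level* of a point with $D[x]>0$ is the integer $i$ such that $2^{i-1}<D[x]\le2^i$. We call an integer $i$ *active* at step $t\ge2$ if
$$\rho_t/2<2^i<2\max_xD_{t-1}(x).$$

**Lemma 5.2.** *Just before step $t$, the level of every point of $S_t$ is active. The expected number of active levels at step $t$ is at most $3+\log_2n$.*

**Buckets.** To search within one level we use the following result.

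**Lemma 5.3 (Cole & Gottlieb, 2006).** *A subset $H$ of an $n$-point metric space of doubling dimension $\kappa$ can be maintained under insertions, deletions and queries in time $2^{O(\kappa)}\log n$ per operation, independently of the aspect ratio. A query at $x$ returns some $h\in H$ with $d(x,h)\le2\,d(x,H)$.*

For each level $i$ that has been used, we keep a set $H_i\subseteq X$ of *heads* in this structure. Each head has a bucket, stored as a doubly linked list. We maintain two invariants:

1. Distinct heads of $H_i$ are more than $2^i$ apart.
2. Every point of level $i$ is in exactly one bucket, whose head belongs to $H_i$ and is within distance $2\cdot2^i$ of the point. Points with $D[x]=0$ are in no bucket.

A head is only a reference location, and it stays in $H_i$ when its own level changes. The used levels, and those that currently contain a point, are stored in balanced search trees.

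To *file* a point $x$ of level $i$, we query $H_i$ at $x$. If the answer $h$ satisfies $d(x,h)\le2\cdot2^i$, we put $x$ in the bucket of $h$. Otherwise $H_i$ is empty or $d(x,H_i)>2^i$, and we make $x$ a new head and put it in its own bucket. Both invariants are preserved.

To *scan* level $i$ around $c$, we query $H_i$ at $c$ and delete the answer, repeating until $H_i$ is empty or an answer is farther than $6\cdot2^i$ from $c$. That last answer is not deleted. We report the points in the buckets of the deleted heads, and then reinsert those heads.

The first call to Repair computes all $n$ distances and files the points at positive distance. Each later call (Algorithm 3 in Appendix B) scans the non-empty active levels, and afterwards updates and refiles the reported points that lie in $S_t$.

**Theorem 3.** *For $n$ points of unit weight, there is an exact sampler with expected running time*

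1. *$2^{O(\kappa)}n\log^2n$ in any metric space of doubling dimension $\kappa$;*
2. *$2^{O(p)}n\log n$ in $\mathbb R^p$, if the floor function and hash table operations on integers take constant expected time.*

*Proof of part 1.* Consider step $t\ge2$, and let $x\in S_t$ have level $i$. This level is scanned, by Lemma 5.2. Since $d(x,c_t)<2^i$, the head of the bucket of $x$ is within $3\cdot2^i$ of $c_t$. When the scan stops, every remaining head is farther than $3\cdot2^i$ from $c_t$, by the guarantee of Lemma 5.3. So $x$ is reported, and Repair is correct.

Any point $x$ reported from level $i$ satisfies
$$d(x,c_t)\le8\cdot2^i<16\,D_{t-1}(x),$$
and so belongs to $M_t^{16}$. It is reported only once in this step. By Lemma 5.1 and Theorem 1, reporting and testing points takes expected total time $2^{O(\kappa)}n\log n$.

By (2), a scan deletes at most $24^\kappa$ heads, so apart from reporting it takes time $2^{O(\kappa)}\log n$. Lemma 5.2 bounds the expected total number of scans by $O(n\log n)$. Finally, filing a point and changing its leaf takes time $2^{O(\kappa)}\log n$, and this happens at most $n+\sum_xU(x)$ times. By Theorem 1, that number is $O(n\log n)$ in expectation. Adding the three costs gives the claim. ∎

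For part 2, we replace the heads by grid cells and the sampling tree by a rejection sampler with constant update time. The proof is in Appendix A.

## 6 Hardness in high dimension

In the Orthogonal Vectors problem we are given two sets $A,B\subseteq\{0,1\}^q$ of size $N$, and must decide whether $\langle a,b\rangle=0$ for some $a\in A$ and $b\in B$. Randomised SETH implies that for every $\varepsilon>0$ there is a constant $C$ such that no bounded-error algorithm solves the case $q=\lceil C\log N\rceil$ in time $O(N^{2-\varepsilon})$ (Williams, 2005; Impagliazzo et al., 2001).

A sampler does not have to reveal any distances. However, the order of its output carries a weak signal about each of them, and a few independent runs recover that signal for all points at once.

**Theorem 4.** *Assume randomised SETH and let $0<\varepsilon<1$. No exact sampler for $z=2$ runs in expected time $2^{o(p)}n^{2-\varepsilon}$ on all multisets of $n$ unit-weight points in $\{-1,0,1\}^p\subset\mathbb R^p$.*

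*Proof.* Fix $C$ and an instance $A,B$. We may assume that the zero vector $a_0$ is not in $A$, and we add it as a reference point. Let $L=8q+\lceil128\ln N\rceil$. For each $a\in A\cup\{a_0\}$, choose $y_a\in\{-1,1\}^L$ independently and uniformly. By Hoeffding's inequality, $\Pr[\langle y_a,y_{a'}\rangle>L/4]\le e^{-L/32}\le N^{-4}$ for $a\ne a'$. With probability $1-o(1)$ none of these events occurs, which we assume from now on.

In dimension $p=3q+L$, define
$$\hat a=(a,\ \mathbf 1-a,\ 0,\ y_a),\qquad \hat b=(-b,\ 0,\ \mathbf 1-b,\ 0).$$
Then
$$\|\hat a-\hat b\|^2=L+2q+2\langle a,b\rangle\le\tfrac32L,\qquad \|\hat a-\hat a'\|^2\ge\tfrac32L\quad\text{for }a\ne a'. \tag{5}$$
All squared distances between distinct locations lie in $[1,5L]$. The data set contains each $\hat a$ once and each $\hat b$ with multiplicity $\mu=100L^2$.

Fix $a\in A$, let $b^*\in B$ minimise $\langle a,b\rangle$, and put $\sigma=\langle a,b^*\rangle$. Consider any step before one of $\hat a$, $\hat a_0$ and $\hat b^*$ has been chosen. The probability of choosing $\hat a$ or $\hat a_0$ is at most $10L/\mu$ times the probability of choosing a copy of $\hat b^*$. So $\hat b^*$ is chosen before both of them, except with probability at most $1/(10L)$.

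Suppose that it is. By (5), the contributions of $\hat a$ and $\hat a_0$ then equal $L+2q+2\sigma$ and $L+2q$ until one of the two is chosen. The conditional probability that $\hat a$ comes first is
$$\frac12+\frac{\sigma}{2L+4q+2\sigma}.$$
This equals $1/2$ if $\sigma=0$, and is at least $1/2+1/(3L)$ if $\sigma\ge1$. Without the conditioning, the probability that $\hat a$ precedes $\hat a_0$ is at most $1/2+1/(10L)$ in the first case, and at least $1/2+2/(10L)$ in the second.

By Hoeffding's inequality and a union bound, $O(L^2\log N)$ independent runs distinguish the two cases for all $a\in A$ with probability $1-o(1)$. We have $n=O(N\log^2N)$ and $p=\Theta(\log N)$, so the expected total time is $N^{2-\varepsilon+o(1)}$. Stopping after $N^{2-\varepsilon/2}$ steps gives a bounded-error algorithm for every $C$, a contradiction. ∎

## References

- A. Aggarwal, A. Deshpande and R. Kannan. Adaptive sampling for $k$-means clustering. *APPROX*, 2009.
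- D. Arthur and S. Vassilvitskii. $k$-means++: The advantages of careful seeding. *SODA*, 2007.
- O. Bachem, M. Lucic, S. H. Hassani and A. Krause. Approximate $k$-means++ in sublinear time. *AAAI*, 2016.
- M. Charikar, M. Henzinger, L. Hu, M. Vötsch and E. Waingarten. Simple, scalable and effective clustering via one-dimensional projections. *NeurIPS*, 2023.
- E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, 55(3), 1997.
- V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler and O. Svensson. Fast and accurate $k$-means++ via rejection sampling. *NeurIPS*, 2020.
- R. Cole and L.-A. Gottlieb. Searching dynamic point sets in spaces with bounded doubling dimension. *STOC*, 2006.
- M. Dupré la Tour and D. Saulpic. Faster and simpler greedy algorithm for $k$-median and $k$-means. Preprint, 2025.
- D. Eppstein, S. Har-Peled and A. Sidiropoulos. Approximate greedy clustering and distance selection for graph metrics. *Journal of Computational Geometry*, 11(1), 2020.
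- S. Forster, Y. Nazari, R. Rao K. N. and A. Skarlatos. Faster randomized and deterministic $k$-clustering on graphs. arXiv:2607.07615, 2026.
- M. L. Fredman and R. E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. *Journal of the ACM*, 34(3), 1987.
- S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*, 35(5), 2006.
- R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.
- S. H.-C. Jiang, Y. Jin, J. Lou and P. Lu. Local search for clustering in almost-linear time. Preprint, 2025.
- B. Jourdan, G. Schwartzman, P. Macgregor and H. Sun. Coreset spectral clustering. *ICLR*, 2025.
- H. Kaplan and D. Naori. Tight bounds for $k$-median++ and improved bounds for $k$-means++. arXiv:2611.18544, 2026.
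- Y. Matias, J. S. Vitter and W.-C. Ni. Dynamic generation of discrete random variates. *Theory of Computing Systems*, 36(4), 2003.
- E. Raff. Exact acceleration of $k$-means++ and $k$-means$\|$. *IJCAI*, 2021.
- A. Reddy. The exact approximation ratio of $k$-means++. arXiv:2611.14573, 2026.
- P. Shah, S. Agrawal and R. Jaiswal. A new rejection sampling approach to $k$-means++ with improved trade-offs. Preprint, 2025.
- M. Thorup. Quick $k$-median, $k$-center, and facility location for sparse graphs. *SIAM Journal on Computing*, 34(2), 2005.
- D. Wei. A constant-factor bi-criteria approximation guarantee for $k$-means++. *NeurIPS*, 2016.
- R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.
- C. K. Wong and M. C. Easton. An efficient method for weighted sampling without replacement. *SIAM Journal on Computing*, 9(1), 1980.

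## A Supplementary lemmas and proofs

*Proof of Lemma 5.1.* Define the charge to a point $u$ at step $t\ge2$ by
$$\gamma_t(u)=\left(\frac{D_{t-1}(u)}{\rho_t}\right)^z\mathbf 1[\,d(u,c_t)\le\lambda\rho_t\,].$$
Condition on $c_1,\dots,c_{t-1}$, and write $D=D_{t-1}$ and $Z=Z_{t-1}$. With all sums over the points where $D>0$,
$$\begin{aligned}
\mathbb E|M_t^\lambda|&=\sum_u\frac{D(u)^z}{Z}\sum_x\mathbf 1[d(x,u)\le\lambda D(x)]\\
&=\sum_x\frac{D(x)^z}{Z}\sum_u\left(\frac{D(u)}{D(x)}\right)^z\mathbf 1[d(x,u)\le\lambda D(x)]\\
&=\mathbb E\sum_u\gamma_t(u).
\end{aligned}$$
Here $u$ plays the role of $c_t$ in the first line, and $x$ does in the second. It now suffices to show that in every run, and for every $u$,
$$\sum_{t=2}^T\gamma_t(u)\le2(\lambda+1)^z(8\lambda)^\kappa\,U(u). \tag{6}$$

Since $D_T(u)=0$, the steps $t\ge2$ with $D_{t-1}(u)>0$ split into $U(u)$ intervals. On each interval $D_{t-1}(u)$ is constant, and the last step updates $u$. Fix one interval and let $r$ be this constant. If $\gamma_t(u)>0$, then (1) gives
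$$r\le\rho_t+d(u,c_t)\le(\lambda+1)\rho_t.$$
So $\rho_t\in[s_j,2s_j)$ for some $j\ge0$, where $s_j=2^jr/(\lambda+1)$.

Consider the steps of the interval that have a positive charge and a given value of $j$. Their centres lie within $2\lambda s_j$ of $u$. They are also at least $s_j$ apart, because $d(c_t,c_{t'})\ge\rho_{t'}$ for $t<t'$. By (2) there are at most $(8\lambda)^\kappa$ such steps. Each has charge at most $(r/s_j)^z\le(\lambda+1)^z2^{-j}$. Summing over $j$ and over the intervals gives (6). ∎

*Proof of Lemma 5.2.* Write $D=D_{t-1}$ and $D_{\max}=\max_xD(x)$. If $x\in S_t$ has level $i$, then $2^i<2D(x)\le2D_{\max}$. By (1), we also have $\rho_t\le D(x)+d(x,c_t)<2D(x)\le2^{i+1}$. So $i$ is active.

The number of active levels is at most $3+\log_2(D_{\max}/\rho_t)$. Conditionally on $c_1,\dots,c_{t-1}$,
$$\mathbb E\left[\Big(\frac{D_{\max}}{\rho_t}\Big)^z\right]=\sum_{x:D(x)>0}\frac{D_{\max}^z}{Z_{t-1}}\le n,$$
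since $Z_{t-1}\ge D_{\max}^z$. Jensen's inequality gives $\mathbb E\log_2(D_{\max}/\rho_t)\le z^{-1}\log_2n$. ∎

The Euclidean implementation needs the following folklore fact.

**Lemma A.1.** *In an $n$-point metric space, $\lceil\log_2d(x,y)\rceil$ takes at most $4n$ values over the pairs with $d(x,y)>0$.*

*Proof.* Take a minimum spanning tree, with edge lengths $\ell_e$. Suppose that $2^{i-1}<d(x,y)\le2^i$. Every edge on the tree path from $x$ to $y$ has length at most $d(x,y)$, and these lengths sum to at least $d(x,y)$. Hence
$$\sum_{e:\,\ell_e\le2^i}\ell_e2^{1-i}>1.$$
Now sum this inequality over all values $i$ that occur. Each of the $n-1$ edges contributes at most $4$ to the left-hand side. ∎

*Proof of Theorem 3, part 2.* We modify the algorithm so that an update takes $O(p)$ expected time, and a scan takes $2^{O(p)}$ expected time apart from reporting.

*Buckets.* The buckets of level $i$ are the cells of the grid with side $2^i/\lceil\sqrt p\,\rceil$, stored in a hash table. Each cell has diameter at most $2^i$. To scan level $i$, we report the points of all cells whose closures meet the closed ball of radius $2^i$ around $c_t$. These cells lie in the ball of radius $2^{i+1}$ around $c_t$. The unit ball has volume $(O(1)/\sqrt p)^p$, so there are $2^{O(p)}$ such cells, and breadth-first search on the grid finds them. The scan reports every point of $S_t$ with level $i$. Every reported point satisfies $d(x,c_t)\le2^{i+1}<4D_{t-1}(x)$, and so lies in $M_t^4$.

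*The top level.* We also store the points of each level in an unordered array, with constant amortised time for insertion, deletion and uniform sampling. A level enters a max-heap when it is first used. After each Repair, we remove the top of the heap for as long as that level is empty, and we stop the algorithm if the heap becomes empty. A removed level is never used again, because distances only decrease. By Lemma A.1, all heap operations take $O(n\log n)$ time in total. The top of the heap is the largest non-empty level $I$, so we can list the active levels by counting down from $I$.

*Sampling.* We use rejection from dyadic classes, as in Matias et al. (2003). Let $J=I-\lceil\log_2n\rceil$, let $n_i$ be the number of points of level $i$, and put
$$\Lambda=n2^{Jz}+\sum_{J<i\le I}n_i2^{iz}.$$
One trial selects one of the following options and takes $O(\log n)$ time.

- For $J<i\le I$, with probability $n_i2^{iz}/\Lambda$, pick a uniform point $x$ of level $i$. Accept it with probability $(D[x]/2^i)^z$.
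- With probability $n2^{Jz}/\Lambda$, pick a uniform point $x\in X$. Reject it if $D[x]>2^J$, and otherwise accept it with probability $(D[x]/2^J)^z$.

A trial accepts each point $x$ with probability exactly $D[x]^z/\Lambda$, so the first accepted point has the required distribution. Let $Z=\sum_xD[x]^z$. The sum in $\Lambda$ is at most $2^zZ$, and $n2^{Jz}\le2^{Iz}\le2^zZ$. The expected number of trials is therefore at most $2^{z+1}$.

Sampling thus takes $O(n\log n)$ expected time over the whole run. By Theorem 1, Lemma 5.2 and Lemma 5.1 respectively, the updates, the scans and the reported points each take expected time $2^{O(p)}n\log n$. ∎

## B Algorithms

> **Algorithm 2** Repair$(c)$ on a graph with edge lengths $\ell$
>
> 1. Set $D[c]\gets0$, and insert $c$ into an empty Fibonacci heap $Q$ keyed by $D[\cdot]$.
> 2. While $Q$ is not empty:
>    1. Extract the minimum $x$ of $Q$, and set its leaf to $w(x)D[x]^z$.
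>    2. For each edge $\{x,y\}$ with $D[x]+\ell(x,y)<D[y]$, set $D[y]\gets D[x]+\ell(x,y)$. Then insert $y$ into $Q$ or decrease its key.

> **Algorithm 3** Repair$(c)$ in a doubling metric, for $t\ge2$
>
> 1. Set $\rho\gets D[c]$ and $R\gets\emptyset$.
> 2. For each non-empty level $i$ with $2^i>\rho/2$, scan level $i$ around $c$ and add the reported points to $R$.
> 3. For each $x\in R$ with $d(x,c)<D[x]$:
>    1. Remove $x$ from its bucket, set $D[x]\gets d(x,c)$, and set its leaf to $D[x]^z$.
>    2. If $D[x]>0$, file $x$ at its new level.
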